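# THE NUMBER OF RECTANGLES NEEDED TO SOLVE THE TIME TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We are given an $m\times n$ matrix $T=\{t_{ij}\}$ of times and a system $M=(a_1,\dots,a_m;b_1,\dots,b_n)$ of positive real supplies and demands with equal totals. We assume $2\le m\le n$; a table with $m>n$ may be transposed. A *solution* is a nonnegative matrix $X$ with row sums $a_i$ and column sums $b_j$. Its *operation time* is the largest $t_{ij}$ with $x_{ij}>0$. The Time Transportation Problem (TTP) asks for a solution whose operation time has the least possible value $t^*$.

Suppose that $M$ is known, but that the times have to be asked for. An *inquiry* names a nonempty set of cells. The answer is a cell of least time in this set, together with its time; ties are resolved arbitrarily. For instance, one names a group of suppliers and a group of consumers and is told the fastest route between them. Clearly $mn$ inquiries suffice. How many are needed?

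The question comes from the method of W. Szwarc ([12]). Once the times of the initial basis are known, that method consults $T$ only to find the fastest cell of a set $\Psi$. This set is a rectangle with one cell removed, and is determined by a basis and one of its nodes. The question is therefore how many sets $\Psi$ must be examined if bases and nodes may be chosen freely.

Work on the TTP itself (see [4], [11]) takes the whole of $T$ as given. Inquiries of a related kind were studied for bipartite matching by N. Nisan ([10]). The closest result is that of J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai ([1]). They find a maximum matching from $O(n\log n)$ edges, each of which is a cutting plane for the dual program, and they treat polynomially bounded integer supplies in the same way. The volume estimate behind this deteriorates as the numbers grow. Their lower bound $\Omega(n\log n)$ concerns yes-or-no questions, whereas one inquiry reveals a whole cell. H. Jiang ([5]) showed that $O(d\log d)$ cutting planes suffice to minimize a convex function on the cube $[0,1]^d$ with an integral minimizer, whatever the size of the data, but with exponential computation. In the usual dual of our problem $d=m+n$.

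This paper shows that for deterministic methods the worst-case number of inquiries is of order exactly $n\log m$.

- For all real supplies and demands, $O(n\log m)$ sets $\Psi$ suffice. For integer data the remaining work takes polynomial time (Theorem 4).
- For suitable supplies and demands, every deterministic method needs $\frac1{16}n\log_2m$ inquiries, even if it may name arbitrary sets of cells (Theorem 5).
- If all demands are equal and $n\ge m^{10}$, a method using random choice succeeds with probability at least $2/3$ after $17n$ inquiries (Theorem 6).

Thus the deterministic bound does not depend on the size of the numbers, and its logarithm involves only the smaller dimension of the table. We make no claim of a better total running time.

The cutting planes for the dual are taken from [1], and the inscribed ellipsoids from [13]. Thickening a convex set before measuring it is a device used for another problem in [8].

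**2. Definitions and theorems.** Let $I$ be the set of rows and $J$ the set of columns. For $U\subset I$ and $V\subset J$ put $a(U)=\sum_{i\in U}a_i$ and $b(V)=\sum_{j\in V}b_j$. The *excess* and the *rectangle* of the pair $(U,V)$ are
$$e(U,V)=b(V)-a(U),\qquad R(U,V)=(I-U)\times V .$$
The pair is *deficient* if its excess is positive. Its rectangle is then nonempty.

A basis $B$ is a spanning tree whose vertices are the rows and columns and whose edges are cells, called nodes. Remove a node $(k,l)$, and let $U,V$ be the rows and columns of the part containing column $l$. The set $\Psi$ of [12] is $R(U,V)-(k,l)$, and $x^B_{kl}=e(U,V)$.

THEOREM 1. *Let $(U,V)$ be deficient. Then*

(a) *the least time in $R(U,V)$ is at most $t^*$;*

(b) *$R(U,V)$ contains the set $\Psi+(k,l)$ of some feasible basis $B$ and node $(k,l)$ with $x^B_{kl}>0$.*

Proof. Part (a) is the argument of Theorem 2 of [12]. The rows of $U$ cannot satisfy the columns of $V$, so every solution uses a cell of $R(U,V)$.

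For (b), add rows to $U$ and remove columns from $V$ as long as the pair remains deficient. The final excess $e$ satisfies $e\le a_i$ for $i\notin U$ and $e\le b_j$ for $j\in V$. Choose any $(k,l)$ in the final rectangle, put $x_{kl}=e$, and subtract $e$ from $a_k$ and $b_l$. The problems on $U\times V$ and on $(I-U)\times(J-V)$ are now balanced and have nonnegative data. Take a feasible spanning tree for each by the north-west corner rule. If $U$ is empty, then $V=\{l\}$ and the first tree is a single vertex; the case $V=J$ is similar. The two trees and $(k,l)$ form the required basis. ∎

Remark. In the example of [12] the pair $U=\{3,4\}$, $V=\{2,4\}$ has excess $1$. Its rectangle contains the times $14,18,13,14$, so $t^*\ge13$.

Let $H$ be a set of cells. A pair is *closed* for $H$ if its rectangle is disjoint from $H$. Let $\delta(H)\ge0$ be the largest excess of a closed pair. A *partial solution on $H$* is a nonnegative matrix vanishing outside $H$, with row sums at most $a_i$ and column sums at most $b_j$. By the max-flow min-cut theorem, the largest total of a partial solution on $H$ is $b(J)-\delta(H)$.

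To *examine* a closed deficient pair means to inquire about a set $\Psi+(k,l)$ given by Theorem 1(b), and to add the answer to $H$. This cell is new and lies in the rectangle of the pair. Its time is at most $t^*$, by (a) applied to $\Psi+(k,l)$.

It is therefore enough to examine pairs, starting from the empty set, until $\delta(H)=0$. Every solution on $H$ is then optimal, and $t^*$ is the largest time in $H$. The difficulty lies in choosing the pairs. The next theorem shows that large demands give little trouble under any choice.

THEOREM 2. *Let $\delta(H)\le\Delta$ and $\beta>0$. Let any sequence of pairs be examined, each deficient and closed for the current $H$. Then the number of cells added in columns with $b_j\ge\beta$ is at most*
$$m(m+1)\Bigl(1+\frac{(m+1)\Delta}{\beta}\Bigr).$$

Proof. Fix a partial solution $x$ of largest total on the initial $H$. Put $x_{0j}=b_j-\sum_{i\in I}x_{ij}$, so that $\sum_jx_{0j}\le\Delta$. For each $j$ choose $\rho(j)\in\{0,1,\dots,m\}$ with $x_{\rho(j)j}\ge b_j/(m+1)$.

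Fix $i\in I$ and $\rho\in\{0,\dots,m\}$. Let $(i,j_1),\dots,(i,j_s)$ be, in order, the cells added in row $i$ whose columns have $b_j\ge\beta$ and $\rho(j)=\rho$. Let $(U,V)$ be the pair which produced the last of them, so that $i\notin U$ and $j_s\in V$. This pair was closed, which has three consequences:

- the columns $j_1,\dots,j_{s-1}$ lie outside $V$;
- in $x$ the columns of $V$ receive nothing from the rows of $I-U$;
- in particular, $\rho=0$ or $\rho\in U$.

For either kind of $\rho$ we obtain
$$0<e(U,V)\le\sum_{j\in V}x_{0j}-\sum_{i'\in U}\sum_{j\notin V}x_{i'j}\le\Delta-\sum_{j\notin V}x_{\rho j}\le\Delta-\frac{(s-1)\beta}{m+1}.$$
This bounds $s$, and there are $m(m+1)$ choices of $(i,\rho)$. ∎

For a compact convex set $Q\subset\mathbb R^d$ let $\omega(Q)$ be the largest volume of an ellipsoid contained in $Q$. We need the inequality of [13] in a form which allows the cut to miss the centre slightly.

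THEOREM 3. *Let $Q$ have interior points, and let $E\subset Q$ be an ellipsoid with centre $c$ and volume at least $\omega(Q)/1.01$. Let $g\ne0$ and $h=\max_{y\in E}g\cdot(y-c)$. Then*

(a) *$g\cdot(y-c)\le3(d+1)h$ for all $y\in Q$;*

(b) *$\omega(Q')\le0.94\,\omega(Q)$, where $Q'=\{y\in Q: g\cdot(y-c)\le h/10\}$.*

Proof. We may assume that $E$ is the unit ball, $c=0$ and $|g|=h=1$. Take the volume of $E$ as the unit, so that $\omega=\omega(Q)\le1.01$.

Let $E'=c'+AE$ be an ellipsoid in $Q$, with $A$ symmetric and positive definite. For a vector $\xi$ put $s=c'\cdot\xi/2$ and $\kappa=\max_{y\in Q}\xi\cdot y-s$. The inclusions $E,E'\subset Q$ give $\kappa+s\ge|\xi|$ and $\kappa-s\ge|A\xi|$. Hence $\kappa\ge0$ and
$$\kappa^2\ge|\xi||A\xi|+s^2\ge\xi^{\top}\bigl(A+\tfrac14c'c'^{\top}\bigr)\xi .$$
So $Q$ contains the ellipsoid $\frac12c'+(A+\frac14c'c'^{\top})^{1/2}E$, and therefore
$$\omega^2\ge\det A\,\bigl(1+\tfrac14c'^{\top}A^{-1}c'\bigr).\tag{1}$$

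For (a), take $E'=(dE+y)/(d+1)$. Here $\det A>1/3$ and $c'^{\top}A^{-1}c'\ge|y|^2/(d+1)^2$. Thus (1) gives $|y|\le3(d+1)$.

For (b), let $E'\subset Q'$ and put $\alpha=g^{\top}Ag\le|Ag|$. Then $g\cdot c'+\alpha\le1/10$. There are two cases.

If $\alpha\ge1/2$, the Cauchy inequality gives $c'^{\top}A^{-1}c'\ge(\alpha-0.1)^2/\alpha\ge0.32$. By (1), $\omega^2\ge1.08\det A$.

If $\alpha<1/2$, one of the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A$ is less than $1/2$. The set $\frac12(E+E')\subset Q$ contains an ellipsoid with semi-axes $(1+\lambda_r)/2$. Hence
$$\omega^2\ge\det A\prod_r\frac{(1+\lambda_r)^2}{4\lambda_r}\ge\tfrac98\det A .$$

In both cases $\det A\le\omega^2/1.08\le0.94\,\omega$. ∎

**3. Method of solving the TTP.** Number the columns so that $b_1\ge\dots\ge b_n$. Put
$$r_j=b_{j+1}+\dots+b_n\quad(0\le j\le n),\qquad N=m^3 .$$
Let $\varepsilon>0$ be at most the excess of every deficient pair. For integer data take $\varepsilon=1$. The method works in stages. Each stage deals with a range of consecutive columns and lowers a bound $\Delta$ for $\delta(H)$.

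1. Put $H=\emptyset$ and $\Delta=r_0$.

2. Begin a stage. Let $u$ and $w$ be the least indices with $r_u\le N\Delta$ and $r_w\le\Delta/(2N)$. There are two cases:

   (a) $w-u\ge N$. The stage is *long*. Put $v=w$ and $\eta=\Delta/(2N)$.

   (b) $w-u<N$. The stage is *short*. Put $v=\min(n,u+N)$ and $\eta=0$.

   In both cases $u\le w\le v$. Call the columns $j\le u$ *heavy* and the columns $u<j\le v$ *active*. Put
   $$z=v-u,\qquad d=m+z,\qquad\gamma=\frac1{125(d+1)},\qquad Q=[-2,2]^d .$$
   Let $P(H)$ be the set of vectors $(p_1,\dots,p_m,q_1,\dots,q_v)$ satisfying
   $$0\le p_i\le1,\qquad-1\le q_j\le1,\qquad q_j\le p_i\ \text{ for }(i,j)\in H,\ j\le v,$$
   $$\sum_{j\le v}b_jq_j-\sum_ia_ip_i\ge\varepsilon/2 .$$
   Let $K(H)\subset\mathbb R^d$ be the projection of $P(H)$ which omits the $q_j$ of the heavy columns. Put $L(H)=K(H)+[-\gamma,\gamma]^d$.

3. If no closed pair with $V\subset\{1,\dots,v\}$ has excess greater than $\eta$, go to step 7.

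4. Find an ellipsoid $E\subset Q$ of volume at least $\omega(Q)/1.01$, with centre $c$. If $c\notin L(H)$, intersect $Q$ with a half-space which contains $L(H)$ and has $c$ on its boundary, and repeat this step.

5. Now $c\in L(H)$. Find $(p,q)\in P(H)$ whose projection differs from $c$ by at most $\gamma$ in each coordinate. Among the pairs
   $$U_\theta=\{i:p_i>\theta\},\qquad V_\theta=\{j\le v:q_j>\theta\},\qquad0\le\theta<1,$$
   choose a deficient one and examine it. Let $(i,j)$ be the cell added to $H$.

6. If column $j$ is active, intersect $Q$ with the half-space $q_j-p_i\le2\gamma$. In any case return to step 3.

7. Replace $\Delta$ by $\eta+r_v$. If this is positive, return to step 2. Otherwise find a solution on $H$ and stop.

The pairs in step 5 are closed, because $q_j\le p_i$ on $H$. One of them is deficient, because
$$\int_0^1e(U_\theta,V_\theta)\,d\theta=\sum_{j\le v}b_j\max(q_j,0)-\sum_ia_ip_i>0 .$$
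No perturbation of $M$ is required.

THEOREM 4. *For all $2\le m\le n$, all real $M$ and all $T$, steps 1–7 give an optimal solution and $t^*$ after $O(n\log m)$ inquiries, with an absolute constant. Each inquiry concerns a set $\Psi+(k,l)$ of a feasible basis. If $M$ consists of integers, the pairs, the inquiries and the final solution can be computed in time polynomial in the binary length of $M$.*

Proof. At the beginning of every stage we have $\delta(H)\le\Delta$. This is clear for the first stage. At the end of a stage, a closed pair has excess at most $\eta$ once the columns $j>v$ are removed from it, and these columns contribute at most $r_v$. In particular, the method stops only when $\delta(H)=0$.

*The number of stages.* The new bound $\Delta'=\eta+r_v$ always satisfies $\Delta'\le\Delta/N$. If column $j$ is active in the stage, then also
$$\Delta'<2r_{j-1}.$$
Indeed, in a short stage $\Delta'=r_v<r_{j-1}$. In a long stage $j\le w$, so $r_{j-1}>\Delta/(2N)\ge\Delta'/2$.

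After two further stages the bound is less than $2r_{j-1}/N^2<r_{j-1}/N$. From then on column $j$ is heavy. Thus each column is active in at most three stages, and
$$\sum z\le3n,\tag{2}$$
where the sum is over all stages. Every stage except the last has $z\ge N$. So there are at most $3n/N+1$ stages.

*Cells added in heavy columns.* The first stage has no heavy columns. In a stage with $u\ge1$ we have
$$(z+1)b_u\ge b_u+\dots+b_w=r_{u-1}-r_w>N\Delta/2 .$$
By Theorem 2 with $\beta=b_u$, the number of cells added in heavy columns during the stage is at most
$$m(m+1)+\frac{2m(m+1)^2(z+1)}{N}\le N+5(z+1).$$
By (2) and the bound on the number of stages, the total is $O(n)$.

*The effect of a cut.* By a *cut* we mean an intersection of $Q$ with a half-space in step 4 or step 6. Each cell added in an active column causes a cut, so it remains to count the cuts. We use the following fact: if $(U,V)$ is closed and deficient and $V\subset\{1,\dots,v\}$, then its indicator vector belongs to $P(H)$.

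Throughout a stage $L(H)\subset Q$. Indeed, $L(H)$ decreases as $H$ grows, and once $(i,j)$ has been added in an active column we have $q_j-p_i\le2\gamma$ on $L(H)$.

We claim that each cut multiplies $\omega(Q)$ by at most $0.94$. For step 4 this follows at once from Theorem 3(b). For step 6 let $g$ be the vector of the linear form $q_j-p_i$, and let $h$ be as in Theorem 3. The point chosen in step 5 has $q_j>\theta\ge p_i$, so $g\cdot c>-2\gamma$. The new half-space is therefore
$$g\cdot(y-c)\le2\gamma-g\cdot c,\qquad\text{where }2\gamma-g\cdot c<4\gamma .$$
If $g\cdot c\ge2\gamma$, Theorem 3(b) applies directly. Otherwise let $\chi$ be the projection of the indicator vector of the examined pair. It belonged to $K(H)$ before $(i,j)$ was added, so it belongs to $Q$ before the cut. Since $g\cdot\chi=1$, Theorem 3(a) gives
$$h\ge\frac{1-2\gamma}{3(d+1)}\ge40\gamma .$$
Hence $4\gamma\le h/10$, and Theorem 3(b) applies again. The claim is proved.

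*The number of cuts.* Whenever step 4 is reached, there is a closed pair with $V\subset\{1,\dots,v\}$ and excess $e>\eta$. So $K(H)$ is nonempty, and $Q$ contains a cube with half-side $\gamma$. We compare ellipsoids inscribed in boxes with the ball inscribed in the initial cube $[-2,2]^d$.

In a short stage $d\le m+m^3$. The number of cuts is therefore $O(d\log(2/\gamma))=O(d\log m)$.

In a long stage, take the indicator vector of the pair and lower its active coordinates $q_j$ by arbitrary amounts between $0$ and $1/(4N^2)$. The form $\sum b_jq_j-\sum a_ip_i$ loses at most
$$\frac{r_u}{4N^2}\le\frac{\Delta}{4N}<\frac e2,$$
and $e/2\ge\varepsilon/2$. So the vector stays in $P(H)$. Thus $Q$ contains a box with $m$ half-sides $\gamma$ and $z$ half-sides $1/(8N^2)$, and the number of cuts is $O(m\log d+z\log m)$. This is again $O(d\log m)$, because $m\ln d\le m\ln m+d$.

Finally, $\sum d\le m(3n/N+1)+3n=O(n)$ by (2). So there are $O(n\log m)$ cuts in all, and the bound on the inquiries follows.

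*The computation.* Let $M$ consist of integers. Steps 3 and 7 are maximum flow problems, and the construction of Theorem 1(b) is clearly polynomial. The set $L(H)$ is the projection of an explicitly given polytope. Hence linear programming yields either the half-space of step 4 or the point of step 5.

An inscribed ellipsoid of volume at least $\omega(Q)/1.001$ can be found in polynomial time ([7]). Since $Q$ contains a cube with half-side $\gamma$, Theorem 3(a) shows that its semi-axes are at least $\gamma/(3(d+1))$. We may therefore shrink it by the factor $1-1/(1000d)$ and round it to $O(\log d)$ digits, which gives an admissible $E$. The length of each new inequality is then polynomial in the length of $M$ and does not depend on the earlier inequalities. The theorem has been proved. ∎

**4. Examples which require many inquiries.** We now allow inquiries about arbitrary sets of cells, and unlimited computation. The matrices below have a nested triangular form, like the examples used for on-line matching in [6].

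THEOREM 5. *Let $m\ge2$ be a power of $2$, let $n$ be a multiple of $m$, and let $a_i=n/m$, $b_j=1$. Every deterministic method which finds an optimal solution for all $T$, or finds $t^*$ for all $T$, makes at least $\frac14n\log_2m$ inquiries for some $T$.*

*For arbitrary $2\le m\le n$ there is a system $M$ for which the same holds with $\frac1{16}n\log_2m$.*

Proof. We construct $T$ while answering the inquiries. Number the cells by $\nu(i,j)\in\{1,\dots,mn\}$. A cell will receive one of three kinds of time:

- the time $s$, if it is the $s$th cell to be *marked*;
- its *middle* time $mn+\nu(i,j)$;
- its *slow* time $2mn+\nu(i,j)$.

We keep the rows and columns divided into an ordered sequence of *blocks*. In each block the number of rows is a power of $2$, and the number of columns is $n/m$ times as large. At first there is one block. A cell is *inner* if its row and column lie in the same block. It is *forbidden* if the block of its row precedes the block of its column. Forbidden cells receive their slow times and are never marked.

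A solution which avoids the forbidden cells uses only inner cells. Indeed, the rows of the first block can supply only the columns of that block, and they fill them exactly; the same then holds for the second block, and so on.

An inquiry about a set $S$ is answered as follows.

- If $S$ contains marked cells, return the one marked first.
- Otherwise, if $S$ contains a cell which is not forbidden, mark such a cell and return it.
- Otherwise return the cell of $S$ with the least slow time.

These answers remain correct however the cells left unmarked and unforbidden at the end are given middle or slow times.

Suppose that a block with $\sigma$ columns and at least two rows comes to have $\sigma/2$ marked inner cells. We then *halve* it. Let $J'$ be a half of its columns which contains all the columns of these cells. Let $I'$ be a half of its rows which contains at most $\sigma/4$ of these cells. Replace the block by $(I',J')$, followed by the remaining rows and columns $(I'',J'')$.

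The newly forbidden cells form $I'\times J''$, and none of them is marked. The second new block has no marked inner cells. The first has $\sigma/2$ columns and at most $\sigma/4$ marked inner cells; if it has exactly $\sigma/4$ of them and at least two rows, we halve it at once, and so on. Thus, between inquiries, every block with at least two rows has fewer marked inner cells than half its number of columns.

When a block with $\sigma$ columns is halved, at least $\sigma/4$ marked cells cease for ever to be inner. Reducing all blocks to single rows takes $\log_2m$ generations of halvings, and in each generation the numbers $\sigma$ add up to $n$. This requires at least $\frac14n\log_2m$ marked cells, while an inquiry marks at most one.

Suppose that the method stops after fewer inquiries. Then some block has at least two rows, and it has a column $j$ without a marked inner cell. Let $T_1$ be the matrix in which all remaining cells have their middle times. For $T_1$ we have $t^*\le2mn$. If instead the inner cells of column $j$ are all made slow, then $t^*>2mn$. So the method cannot know $t^*$.

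Let the method return a solution $X$. If $X$ uses a forbidden cell, it is not optimal for $T_1$. Otherwise $x_{ij}>0$ for some inner cell $(i,j)$ of our column. Change $T_1$ by making this one cell slow. Column $j$ can be served wholly by another row of its block, so still $t^*\le2mn$, and $X$ is not optimal. This proves the first part.

For arbitrary $m\le n$, let $m'$ be the largest power of $2$ not exceeding $m$, and let $n'$ be the largest multiple of $m'$ not exceeding $n$. Enlarge the $m'\times n'$ table to size $m\times n$ by splitting lines into copies, which have the same times and share the supply or demand equally. A method for the enlarged table gives a method for the smaller one with the same number of inquiries. It remains to note that $n'\ge n/2$ and $\log_2m'\ge\frac12\log_2m$. ∎

**5. A method using random choice.** On long tables, the factor $\log m$ in Theorem 5 is due to determinism. To show this we learn a rule of assignment from a sample of the columns, as was done for on-line allocation in [2], and finish by means of Theorem 2.

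We use two published results. The first is the inequality of Dvoretzky, Kiefer and Wolfowitz ([9]). It states that the empirical distribution function of $s$ independent observations differs somewhere from the true one by more than $\xi$ with probability at most $2\exp(-2s\xi^2)$.

The second is due to J. Edmonds ([3]). Let $f$ be a nondecreasing submodular function on the subsets of $I$, with $f(\emptyset)=0$. Consider the vectors $y$ with $0\le y\le a$ and $y(U)\le f(U)$ for all $U$. The largest value of $y(I)$ among them is $\min_U\bigl(f(U)+a(I-U)\bigr)$. Each such $y$ is bounded above by a convex combination of at most $m$ vectors $g^\pi$. Here $\pi$ is an ordering of the rows, and $g^\pi_i$ is the increase of $f$ when row $i$ is added to the rows preceding it in $\pi$.

THEOREM 6. *Let $m\ge2$ and $n\ge m^{10}$. Let all demands be equal and the supplies arbitrary. There is a randomized method which, for every $T$, makes at most $17n$ inquiries, all about rectangles, and finds an optimal solution with probability at least $2/3$.*

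Proof. We may assume $b_j=1$. Choose $s=\lfloor n/m\rfloor\ge m^9$ columns independently and uniformly, and read all their cells. This takes at most $n$ inquiries.

Let $F_\tau(U)$ be the number of columns which have a cell of time at most $\tau$ in a row of $U$. Let $f_\tau(U)$ be the corresponding number for the sample, multiplied by $n/s$. Apply the first result to the quantity $\min_{i\in U}t_{ij}$, for each nonempty $U$. With probability at least $1-2^{m+1}\exp(-2m)>5/6$ we have
$$|f_\tau(U)-F_\tau(U)|\le n/m^4\qquad\text{for all }\tau\text{ and }U.\tag{3}$$

Let $\tau$ be the least of the times read for which $a(U)\le f_\tau(U)+n/m^4$ for all $U$. The largest time read has this property, so $\tau$ exists. Since $a(U)\le F_{t^*}(U)$ for all $U$, (3) implies $\tau\le t^*$.

The function $f_\tau$ is nondecreasing and submodular. The second result gives a vector $y$ with
$$0\le y\le a,\qquad y(I)\ge n-n/m^4,\qquad y\le\sum_\pi\lambda_\pi g^\pi,$$
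where the convex combination involves at most $m$ orderings.

Let every column of the table independently draw an ordering $\pi$ with probability $\lambda_\pi$. Assign the column to the first row in that ordering whose time is at most $\tau$, if there is one. To carry this out, take each $\pi$ and go through its rows in order. For the current row, inquire repeatedly about the still unassigned columns which drew $\pi$, until none is left or the answer exceeds $\tau$. This takes at most $n+m^2$ inquiries. Let $H$ be the set of cells of the assignment, and let $\ell_i$ be the number of them in row $i$.

Fix a sample satisfying (3). Then $\mathbb E\ell_i\ge y_i-2n/m^4$ for each $i$. The variances of the $\ell_i$ add up to at most $n$, so $\mathbb E\sum_i|\ell_i-\mathbb E\ell_i|\le\sqrt{mn}$. With probability at least $5/6$ this sum is at most $6\sqrt{mn}\le3n/m^3$. There is a partial solution on $H$ of total $\sum_i\min(a_i,\ell_i)$. Therefore
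$$\delta(H)\le\frac n{m^4}+\frac{2n}{m^3}+\frac{3n}{m^3}<\frac{6n}{m^3}.$$

Now examine arbitrary closed deficient pairs. By Theorem 2 with $\beta=1$, we reach $\delta(H)=0$ after at most
$$m(m+1)\bigl(1+6(m+1)n/m^3\bigr)\le14n$$
further inquiries. All cells of $H$ have time at most $t^*$, so any solution on $H$ is optimal.

If more than $14n$ further inquiries would be needed, the method gives up. It thus makes at most $16n+m^2\le17n$ inquiries, and it succeeds with probability at least $(5/6)^2>2/3$. ∎

Remark. We have not determined the number of inquiries needed by randomized methods for square tables, or for arbitrary demands.

### Summary

Szwarc's method for the time transportation problem repeatedly asks for the fastest cell of a rectangle. For an $m\times n$ table with $2\le m\le n$ and arbitrary real supplies and demands, we give a deterministic method which needs $O(n\log m)$ such inquiries. In the worst case no deterministic method needs fewer, up to a constant factor, even if it may ask about arbitrary sets of cells. When the demands are equal and $n\ge m^{10}$, a randomized method succeeds with probability at least $2/3$ after $17n$ inquiries.
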